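# A short proof of the convergence order of the multi-step derivative-free preconditioned Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract** Ahmad showed that his $m$-step derivative-free preconditioned Newton method has local order at least $m+1$ at a simple root, for sufficiently smooth data, and gave its error equation for $m=2$. We deduce both statements from one observation: a cycle of the method multiplies the error by $m$ matrices, each of which vanishes when the initial guess is the root. The order is obtained by counting the factors, provided the Jacobian and the preconditioners are locally Lipschitz. If moreover the system is $C^3$ and the preconditioner acting on the residual is $C^2$, multiplying the leading terms of the factors gives the error equation for every $m$.

**Keywords** Systems of nonlinear equations · Multi-step iterative methods · Divided differences · Nonlinear preconditioners · Error equation

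**Mathematics Subject Classification** 65H10

## 1 Introduction

Consider a system $F(x)=0$, where $F:\Gamma\to\mathbb R^n$ is continuously differentiable on an open convex set $\Gamma\subseteq\mathbb R^n$. A root $x^*$ is called simple if $\det F'(x^*)\neq0$. For smooth $F$, taking $m$ Newton steps with one frozen Jacobian gives order at least $m+1$ at such a root. This goes back to Traub [1] and Shamanskii [2].

Derivative-free variants [3, 4] replace the Jacobian by a divided difference. We use the operator

$$[y,x;F]=\int_0^1F'\big(x+t(y-x)\big)\,dt, \tag{1}$$

which satisfies

$$[x,x;F]=F'(x),\qquad [y,x;F]\,(y-x)=F(y)-F(x). \tag{2}$$

Ahmad [5] added a diagonal preconditioning term to the frozen divided difference and proved that the order $m+1$ is retained.

Two kinds of proof are in use for methods of this type. The first, followed in [5–7], expands $F$, the frozen matrix and its inverse in Taylor series, and carries the expansions through the successive steps. It yields an error equation.

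The second works with norm inequalities; see Ortega and Rheinboldt [8, Chs. 10–11] and Kelley [9, Sect. 5.4], and Argyros and George [10] for frozen Steffensen-type methods under generalized Lipschitz conditions. The textbook version is the shortest earlier argument known to us, and it adapts to Ahmad's method. It has four ingredients:

- an estimate for the distance between the frozen matrix and the Jacobian;
- a bound for the inverse, from the Banach perturbation lemma;
- an error inequality for one step with an inexact Jacobian;
- an induction that keeps the inner iterates in a ball and gains one power of the error per step.

This gives the order, but not the error equation.

The proof below replaces these four ingredients by running the method once from the root itself, where nothing moves. It treats all $m$ together, and the formula that gives the order also gives the error equation.

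The tools are classical. Writing $F(x)=[x,x^*;F](x-x^*)$ is Hadamard's lemma, and the resulting one-step error identity is standard for Newton and secant methods. Reading the order from the behavior of the iteration function at its fixed point is the viewpoint of Schröder and Traub (see [1]). The simplification comes from applying that viewpoint to each factor of the error separately.

## 2 The iterative method

Fix an integer $m\ge1$, a real number $\beta$, and preconditioners $q_1,q_2:\mathbb R^n\to\mathbb R^n$ with $q_2(0)=0$. Write $\odot$ for the componentwise product. One cycle of the method of [5], started at $x_0$, is

$$
\begin{aligned}
u&=x_0+\beta F(x_0),\\
A&=[u,x_0;F]+\operatorname{diag}\big(q_1(x_0)\odot q_2(F(x_0))\big),\\
x_{j+1}&=x_j-A^{-1}F(x_j),\qquad j=0,\dots,m-1 .
\end{aligned}\tag{3}
$$

The step $j=0$ is the base method, and the remaining steps form the multi-step part. The next cycle starts at $x_m$. In [5] the maps $q_1,q_2$ act componentwise, but we do not need this.

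## 3 Convergence analysis

Put $e_j=x_j-x^*$ and $r=\|e_0\|$. The symbol $O(r^k)$ refers to $x_0\to x^*$, with $F,q_1,q_2,\beta,m$ fixed. For the error equation we use the notation

$$C_1=F'(x^*),\qquad C_2=\tfrac12C_1^{-1}F''(x^*),\qquad \gamma_1=q_2'(0),\qquad B_1h=C_2(2h+\beta C_1h).$$

Here $C_2$ is bilinear, $C_2h$ is the matrix $v\mapsto C_2(h,v)$, and $C_2h^2=(C_2h)h$. Likewise $B_1h^2=(B_1h)h$.

**Theorem 3.1** *Let $x^*\in\Gamma$ be a simple root of $F$, and let $F'$, $q_1$, $q_2$ be locally Lipschitz, with $q_2(0)=0$.*

*(i) For every $x_0$ close enough to $x^*$, the method (3) is well defined and converges to $x^*$ with order at least $m+1$; that is, $e_m=O(r^{m+1})$.*

*(ii) If in addition $F$ is $C^3$ and $q_2$ is $C^2$, then*

$$e_m=L^{m-1}(L-C_2e_0)\,e_0+O(r^{m+2}), \tag{4}$$

*where $L=B_1e_0+P$ and $P=C_1^{-1}\operatorname{diag}\big(q_1(x_0)\odot(\gamma_1C_1e_0)\big)$.*

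*Proof* (i) Regard $u,A,x_1,\dots,x_m$ as functions of $x_0$. At $x_0=x^*$ they take the values

$$u=x^*,\qquad A=F'(x^*),\qquad x_1=\dots=x_m=x^*.$$

They are obtained by finitely many sums, products and compositions of locally Lipschitz maps, namely $F$, $q_1$, $q_2$, the average (1) of $F'$, and inversion near the nonsingular matrix $F'(x^*)$. They are therefore defined and Lipschitz near $x^*$. So are $A^{-1}$ and the matrices

$$M_j=A^{-1}\big(A-[x_j,x^*;F]\big),\qquad j=0,\dots,m-1.$$

Each $M_j$ vanishes at $x_0=x^*$, so $M_j=O(r)$. By (2) we have $F(x_j)=[x_j,x^*;F]\,e_j$, so the last line of (3) reads $e_{j+1}=M_je_j$. Hence

$$e_j=M_{j-1}\cdots M_1M_0\,e_0=O(r^{j+1}),\qquad j=1,\dots,m. \tag{5}$$

In particular, $\|e_m\|\le r/2$ for all $x_0$ in a small ball about $x^*$. The cycle can thus be repeated indefinitely, and the iterates converge to $x^*$.

(ii) It remains to find the leading term of each factor. Averaging $F'(x^*+h)=C_1(I+2C_2h)+O(\|h\|^2)$ over the segment from $b$ to $a$ gives

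$$[x^*+a,\,x^*+b;F]=C_1\big(I+C_2(a+b)\big)+O(\|a\|^2+\|b\|^2). \tag{6}$$

Since $F(x_0)=C_1e_0+O(r^2)$, we have $u-x^*=e_0+\beta C_1e_0+O(r^2)$ and $q_2(F(x_0))=\gamma_1C_1e_0+O(r^2)$. By (6),

$$A=C_1(I+L)+O(r^2),\qquad [x_j,x^*;F]=C_1(I+C_2e_j)+O(r^2).$$

Subtract these and multiply on the left by $A^{-1}=C_1^{-1}+O(r)$. As $L$ and $e_j$ are $O(r)$, the result is

$$M_j=L-C_2e_j+O(r^2).$$

For $j\ge1$ the term $C_2e_j$ is itself $O(r^2)$, by (5). Inserting these $m$ factors, each of size $O(r)$, in (5) gives (4). $\square$

For $m=2$, equation (4) reads

$$e_2=B_1e_0\big(-C_2e_0^2+B_1e_0^2+Pe_0\big)+P\big(-C_2e_0^2+B_1e_0^2+Pe_0\big)+O(r^4).$$

This is the error equation (10) of [5, Theorem 3.1]. Part (i) contains the order three asserted there, as well as the order $m+1$ that [5] obtains by a separate induction.

Three points of interpretation enter this comparison.

- The data in [5] are assumed "sufficiently differentiable". The proof there uses $F'''$ and $q_2''$, and ours requires no higher derivatives.
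- The statement in [5] prints $\gamma_1=q_2(0)$. The intended definition, given in the proof there, is $\gamma_1=q_2'(0)$.
- The argument of $q_1$ is written there simply as $x$. It may be read as $x_0$ or as $x^*$, since the choice changes $P$ by $O(r^2)$ and affects only the remainder in (4).

## 4 Numerical verification

The computations in [5] replace (1) by the coordinatewise divided difference $D(y,x)$. In general the two operators differ, and for some methods the replacement lowers the order [6]. For (3), the order $m+1$ is preserved. Indeed, the $k$th column of $D(y,x)$ is

$$\int_0^1\partial_kF\big(y_1,\dots,y_{k-1},\,x_k+t(y_k-x_k),\,x_{k+1},\dots,x_n\big)\,dt,$$

where subscripts denote coordinates. This is the usual difference quotient when $y_k\ne x_k$, and its continuous extension otherwise. Under the hypotheses of Theorem 3.1(i), $D$ is Lipschitz near $(x^*,x^*)$ and $D(x^*,x^*)=F'(x^*)$. The proof of (i) therefore applies unchanged when $A$ is formed with $D(u,x_0)$. We do not assert (4) for this operator in general.

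Equation (4) can nevertheless be tested against the output printed in the appendix of [5]. That program solves

$$F_i(x)=x_i^2x_{i+1}-1=0,\qquad i=1,\dots,10,\qquad x_{11}=x_1,$$

with $m=5$, $\beta=1/100$, $q_1(x)=\sin x$ and $q_2(y)=-y$. It starts at $1.5\cdot\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$.

Here $F(t\mathbf 1)=f(t)\mathbf 1$ with $f(t)=t^3-1$. Telescoping gives $D(y,x)(y-x)=F(y)-F(x)$, and hence $D(s\mathbf 1,t\mathbf 1)\mathbf 1=[s,t;f]\,\mathbf 1$. The run thus stays on the line $\mathbb R\mathbf 1$, where it coincides with the scalar method (3) for $f$.

At the root $t=1$ we have $C_1=3$, $C_2=1$ and $\gamma_1=-1$, so (4) becomes

$$e_m=\lambda^{m-1}(\lambda-1)\,e_0^{m+1}+O(r^{m+2}),\qquad \lambda=2+3\beta-\sin1\approx1.188529 .$$

Since $\lambda\notin\{0,1\}$, this example shows for every $m$ that the exponent in Theorem 3.1(i) cannot be raised.

The residual $\rho_k=\|F\|_\infty$ after $k$ cycles is asymptotic to three times the absolute error. For $m=5$ we therefore obtain

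$$\frac{\rho_{k+1}}{\rho_k^6}\longrightarrow\frac{\lambda^4(\lambda-1)}{3^5}\approx1.548143\times10^{-3}.$$

The last three ratios in Table 1 agree with this value to all digits shown.

**Table 1** Residuals printed in the appendix of [5], and the ratios calculated from them

| $k$ | $\rho_k$ | $\rho_k/\rho_{k-1}^6$ |
|---|---|---|
| 1 | $1.151877320\times10^{-3}$ | – |
| 2 | $3.639375119\times10^{-21}$ | $1.558079\times10^{-3}$ |
| 3 | $3.597261495\times10^{-126}$ | $1.548143\times10^{-3}$ |
| 4 | $3.354618470\times10^{-756}$ | $1.548143\times10^{-3}$ |
| 5 | $2.206327013\times10^{-4536}$ | $1.548143\times10^{-3}$ |

## 5 Conclusions

Near a simple root, and for locally Lipschitz $F'$, $q_1$, $q_2$, the error after one cycle of (3) is a product of $m+1$ Lipschitz functions of the initial guess, all vanishing at the root. This accounts for the order $m+1$. The preconditioner preserves that order because the term it adds to the frozen matrix is zero at the root. For $F\in C^3$ and $q_2\in C^2$, the same product gives the error equation for every $m$. Like the theorem of [5], the result is local and gives no explicit radius of convergence; for that purpose the estimates of [8–10] remain the appropriate tool.
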